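# A fixed relaxation sequence that accelerates the self-adaptive algorithm for affine split problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adaptive step size that solves split problems without knowledge of operator norms, for consistent problems with affine constraint sets and in exact arithmetic. We construct one deterministic sequence of relaxation parameters in $[1,3/2]$, the same for all problems, which accelerates the method and keeps the error monotone. In finite dimensions, from every starting point, relative error $\delta$ is reached in $O(\kappa\log(2\kappa)\log(2\kappa/(\delta\omega)))$ steps. Here $\kappa$ is the condition number of the residual operator, and $\omega>0$ is the relative size of the highest singular component present in the initial error. Every constant relaxation needs order $\kappa^2$ steps in the worst case. If there are $p$ distinct nonzero singular values, the factor $\kappa\log 2\kappa$ can be replaced by $(C\log2\kappa)^{4p+4}$. For compact residual operators, the same sequence attains the optimal worst-case order under every Hölder source condition, up to logarithms.

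*Key Words:* split feasibility problem, self-adaptive step size, over-relaxation, steepest descent, acceleration.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem **(SCFPP)** of Censor and Segal [4] is to

$$\text{find } x^*\in F(S)\ \text{ such that }\ Ax^*\in F(T),$$

where $F(\cdot)$ denotes the fixed point set. When $S=P_{\mathcal C}$ and $T=P_{\mathcal Q}$ are metric projections, this is the split feasibility problem **(SFP)**.

Byrne's algorithm [3] for the **(SFP)** needs a bound on $\|A\|$. López et al. [11] removed this requirement with a step size of Polyak type [13]. For the **(SCFPP)** with demicontractive operators, Kitkuan, Kumam, Berinde and Padcharoen [10] combined a viscosity term with the step

$$
\begin{cases}
x_{t+1}=x_t-\rho_t\,[x_t-Sx_t+A^*(I-T)Ax_t],\\[4pt]
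\rho_t=\sigma_t\,\dfrac{\|x_t-Sx_t\|^2+\|(I-T)Ax_t\|^2}{\|x_t-Sx_t+A^*(I-T)Ax_t\|^2}.
\end{cases}\tag{1.1}
$$

With the relaxation parameters $\sigma_t=0.15$ and $\sigma_t=0.2$, they report better reconstructions than Byrne's algorithm gives in the same number of iterations. This raises a question. *Can $\{\sigma_t\}$ be fixed once and for all so that (1.1) is faster, in order of magnitude, than the best constant step chosen with full knowledge of the operator?*

For affine problems, (1.1) is a relaxed minimal error method, equivalent to relaxed steepest descent. Akaike [1] described its slow zigzag for $\sigma_t=1$. Raydan and Svaiter [14] and van den Doel and Ascher [15] observed large numerical gains from random relaxation and from under-relaxation.

Acceleration by step sizes alone goes back to Young [16], whose Chebyshev steps require spectral bounds. So do the random steps of Kalousek [8] and of Altschuler and Parrilo [2], and the multiscale steps of Kelner et al. [9]. The methods of [5, 7, 17] estimate spectral information during the run and compute new steps from it. A prescribed sequence $\{\sigma_t\}$ can use no such information, and we know of no earlier deterministic one with an accelerated guarantee.

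We answer the question positively for consistent affine problems. Let $\kappa$ and $\omega$ be as in the abstract; precise definitions are in Section 2. A single sequence has the following three properties.

- For every matrix and every starting point, the asymptotic cost of a digit of accuracy is $O(\kappa\log2\kappa)$ steps. The quantity $\omega$ enters only through a logarithmic start-up cost (Theorem 3.6).
- In each fixed dimension this cost is polylogarithmic in $\kappa$, far below that of Chebyshev iteration (Theorem 3.6).
- For compact residual operators, a source condition of order $\alpha$ gives error $O((n^{-1}\log^2n)^\alpha)$ after $n$ steps (Corollary 3.7).

The worst-case orders for constant steps are $\kappa^2$ and $n^{-\alpha/2}$. The best dimension-free orders for Krylov methods are $\kappa$ and $n^{-\alpha}$ [6, 12].

The proof shows that Akaike's zigzag can be steered without being observed. A run of $\sigma_t=3/2$ concentrates the residual near the two ends of the spectrum, with the known mass ratio $1:3$. After that, a pair $(1,\beta)$ multiplies the longer zigzag step by about $\beta^2$. In this way the method can be made to follow increasing step schedules, such as those behind [16] and [9].

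## 2 Preliminaries

The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants unless stated otherwise.

Let $\mathcal C,\mathcal Q$ be closed affine subspaces, parallel to the linear subspaces $\mathcal C_0,\mathcal Q_0$, and suppose that $\Omega=\mathcal C\cap A^{-1}(\mathcal Q)\ne\emptyset$. Define the *residual operator*

$$Gx=\big((I-P_{\mathcal C_0})x,\ (I-P_{\mathcal Q_0})Ax\big)\in H_1\times H_2 .$$

For a linear equation, that is, $\mathcal C=H_1$ and $\mathcal Q$ a point, we can identify $G$ with $A$. Put $x^*=P_\Omega x_0$ and $e_t=x_t-x^*$. With $S=P_{\mathcal C}$ and $T=P_{\mathcal Q}$, (1.1) becomes

$$e_{t+1}=e_t-\sigma_t\frac{\|Ge_t\|^2}{\|G^*Ge_t\|^2}\,G^*Ge_t,\qquad e_t\perp\ker G. \tag{2.1}$$

Assume $e_0\neq0$. Let $L^2\le\|G\|^2$ be the largest point in the support of the spectral measure of $e_0$ for $G^*G$. Let $\mu$ be the spectral measure of $e_0/\|e_0\|$ for $G^*G/L^2$, and put

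$$\Sigma=\operatorname{supp}\mu\subset[0,1],\qquad \omega(h)=\mu([1-h,1])^{1/2},\qquad \omega=\omega(0).$$

We have $\omega(h)>0$ for all $h>0$. If $G$ is compact, then $\omega>0$ for every $x_0\notin\Omega$. If $G$ is a matrix and $\kappa$ is the ratio of its extreme nonzero singular values, then $\Sigma\subset[\kappa^{-2},1]$.

The recursion (2.1) is unchanged by scaling $G$ and is homogeneous in $e_0$. In proofs we therefore take $L=\|e_0\|=1$. Write

$$\xi_t=\frac1{\rho_t},\qquad p_t(\lambda)=\prod_{i<t}\Big(1-\frac{\lambda}{\xi_i}\Big),\qquad r_t=\|Ge_t\|,\qquad d\nu_t=r_t^{-2}\lambda\, p_t^2\,d\mu .$$

Then $\nu_t$ is a probability measure. If $m_t$ is its mean, then

$$\xi_t=m_t/\sigma_t,\qquad d\nu_{t+1}\ \propto\ (\lambda-\xi_t)^2\,d\nu_t .$$

**Lemma 2.1.** Let $1\le\sigma_t\le2$ for all $t$.

(a) If $\alpha\ge0$ and $\int\lambda^{-\alpha}d\mu<\infty$, then $\int\lambda^{-\alpha}p_t^2\,d\mu$ is nonincreasing in $t$. In particular $\|e_t\|$ is nonincreasing. Also $r_t^2\le m_t\|e_t\|^2\le1$.

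(b) For $M>1$, the quantity $p_t(M)^{-2}\int\lambda(M-\lambda)^{-1}p_t^2\,d\mu$ is nonincreasing in $t$.

*Proof.* (a) The increment is

$$r_t^2\Big(-\frac2{\xi_t}\int\lambda^{-\alpha}d\nu_t+\frac1{\xi_t^2}\int\lambda^{1-\alpha}d\nu_t\Big).$$

Since $\lambda$ and $\lambda^{-\alpha}$ are oppositely ordered, $\int\lambda^{1-\alpha}d\nu_t\le m_t\int\lambda^{-\alpha}d\nu_t$. As $m_t\le2\xi_t$, the increment is nonpositive. The last claim follows from $r_t^2\le\|e_t\|\,\|G^*Ge_t\|$.

(b) Put $u=M-\lambda$ and $\zeta=M-\xi_t$. The step multiplies $p_t(\lambda)/p_t(M)$ by $1-u/\zeta$. Because $\sigma_t\ge1$, we have $\zeta\ge\int u\,d\nu_t$. Hence

$$\int u^{-1}(1-u/\zeta)^2d\nu_t-\int u^{-1}d\nu_t=-\frac2\zeta+\frac1{\zeta^2}\int u\,d\nu_t\le0.\qquad\square$$

**Lemma 2.2.** Let $D\ge1$, and let $j,N$ be integers with $2D\le j\le N$. For $j<i\le N$, suppose that $|y_i-x|\le D$ for all $x\in[i-1,i]$. Then for $y>0$,

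$$-\frac{2y^2}N+\sum_{i=j+1}^N\log\Big|1-\frac{y^2}{y_i^2}\Big|\le
\begin{cases}-y^2/(8j),& y\le j/2,\\ -j/4+CD\log(N/D),& y\ge j/2.\end{cases}$$

*Proof.* We have $i/2\le y_i\le2i$. If $y\le j/2$, the sum is at most $-\sum y^2/(4i^2)\le-\frac{y^2}8(\frac1j-\frac1N)$, which proves the first bound.

For the second bound, note that for almost every $x\in[i-1,i]$,

$$\Big|1-\frac{y^2}{y_i^2}\Big|\le\Big|1-\frac{y^2}{x^2}\Big|\Big(1+\frac D{|x-y|}\Big)\Big(1+\frac Dx\Big)\Big(1-\frac Dx\Big)^{-2}.$$

Taking logarithms and integrating over $[j,N]$, we bound the sum by $N\phi(y/N)-j\phi(y/j)+CD\log(N/D)$, where

$$\phi(u)=\int_0^1\log\Big|1-\frac{u^2}{x^2}\Big|\,dx=(1+u)\log(1+u)+(1-u)\log|1-u| .$$

For $u\le1$ we have $\phi(u)=\sum_{k\ge1}u^{2k}/(k(2k-1))$. For $u\ge1$, $\phi$ is increasing and at most $2+2\log u$. Thus $\min\{1,u^2\}\le\phi(u)\le2u^2$, and the second bound follows. □

## 3 The Main Results

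We work under the following hypotheses.

(A1) $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces.

(A2) $S=P_{\mathcal C}$ and $T=P_{\mathcal Q}$, where $\mathcal C$ and $\mathcal Q$ are closed affine subspaces.

(A3) $\Omega\neq\emptyset$ and $x_0\notin\Omega$.

A *word of size $N$* is a finite list of relaxation parameters of the form

$$\underbrace{\tfrac32,\ \dots,\ \tfrac32}_{10N},\quad 1,\beta_0,\quad 1,\beta_1,\quad 1,\beta_2,\ \dots\qquad(1\le\beta_k\le\tfrac32).$$

We call the first $10N$ entries the *preamble*, and $(1,\beta_k)$ *pair $k$*. Two kinds of words of size $N$ are used.

- The word $U(N)$ has the pairs $\big(1,\frac j{j-1}\big)$ for $j=N,N-1,\dots,3$.
- Let $q\ge2$ and $P\subset\{1,\dots,q\}$. The word $V(N,q,P)$ passes through *levels* $l=1,\dots,q$. If $l$ is the $\iota$-th smallest element of $P$, level $l$ begins with a *pause* of $\lceil Nq^{-3\iota}\rceil$ pairs $(1,1)$. Other levels have no pause. Every level ends with one pair $(1,\sqrt2)$.

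**Algorithm 3.1.** Form $\{\sigma_t\}$ by concatenating stages $N=4,8,16,\dots$. Stage $N$ consists of $U(N)$ followed, in any fixed order, by all words $V(N',q,P)$ with

$$N'=\lfloor Nq^{-|P|-2}\rfloor\ge q .$$

Starting from any $x_0$, iterate (1.1). If the denominator vanishes, then $x_t=x^*$, and the sequence is kept constant.

The word $U(N)$ has at most $12N$ entries, and $V(N',q,P)$ has at most $15N'$. Moreover $\sum_{q,P}q^{-|P|-2}\le e\sum_{q\ge2}q^{-2}<1.8$. So stage $N$ has at most $40N$ entries. Therefore, for $n\ge320$,

$$\text{the first $n$ steps contain a complete stage with } N>n/160. \tag{3.1}$$

The analysis needs three lemmas. In all of them we fix $n\ge2$, $\varepsilon\in(0,1)$ and $\Lambda$, and assume that

$$r_t\ge\varepsilon\quad(0\le t\le n),\qquad \Lambda\ge\log\frac{n}{\varepsilon\,\omega(\varepsilon^2/(16n))}. \tag{3.2}$$

We also fix a word of size $N\ge C_0\Lambda$ within the first $n$ steps, where $C_0$ is a sufficiently large absolute constant. In particular $n$ and $\Lambda$ are large.

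Put $d(\lambda)=\min\{\lambda,1-\lambda\}$. For $t'\le t\le n$, define

$$\Pi_{t',t}(\lambda)=\Big|\frac{p_t(\lambda)}{p_{t'}(\lambda)}\Big|\quad(\lambda\le\tfrac12),\qquad \Pi_{t',t}(\lambda)=\Big|\frac{p_t(\lambda)\,p_{t'}(1)}{p_{t'}(\lambda)\,p_t(1)}\Big|\quad(\lambda>\tfrac12),$$

where $p_t/p_{t'}$ is read as a polynomial. A step with root $\xi$ multiplies $\Pi$ by

$$|1-d/\zeta_-|\ \text{ on }[0,\tfrac12],\qquad |1-d/\zeta_+|\ \text{ on }(\tfrac12,1],\qquad \text{where }\zeta_-=\xi,\ \ \zeta_+=1-\xi. \tag{3.3}$$

Let $W=\nu((\frac12,1])$ and $z=\sqrt{W/(1-W)}$. We drop the time index when it is clear, and a prime denotes the value after the next step.

The first lemma shows that over-relaxed steps cannot erase the top of the spectrum. This is why unsuitable words earlier in the sequence do no harm.

**Lemma 3.2.** For $t'\le t\le n$ we have $|p_t(1)/p_{t'}(1)|\le e^{3\Lambda}$. If $\Pi_{t',t}\le e^{-20\Lambda}$ on $X\cap\Sigma$ for a Borel set $X$, then $\nu_t(X)\le e^{-32\Lambda}$.

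*Proof.* Consider one of the first $n$ steps. Since $\zeta_+\ge1-m$,

$$\int(\lambda-\xi)^2d\nu\le\int(1-\lambda)^2d\nu+\zeta_+^2\le2\zeta_+ .$$

If $\zeta_+\le\frac12$, this gives $\varepsilon^2\le(r'/r)^2\le8\zeta_+$. So $\zeta_+\ge\varepsilon^2/8$ in all cases. With $h=\varepsilon^2/(16n)$, it follows that

$$\tfrac12\le|p_t(\lambda)/p_t(1)|\le2\qquad\text{for }|\lambda-1|\le h .$$

Integrating over $[1-h,1]$ gives $1\ge r_t\ge\omega(h)|p_t(1)|/4$. Lemma 2.1(b) with $M=1+h$ gives $r_t^2/2\le p_t(M)^2/h$. Hence

$$\frac{\varepsilon^2}{12\sqrt n}\le|p_t(1)|\le\frac4{\omega(h)},$$

which proves the first claim. The second follows from

$$\nu_t(X)\le(r_{t'}/r_t)^2\sup_{X\cap\Sigma}|p_t/p_{t'}|^2\le e^{2\Lambda}e^{6\Lambda}e^{-40\Lambda}.\qquad\square$$

The second lemma shows that the preamble produces a known state.

**Lemma 3.3.** There is a time $t_1$ in the preamble such that, at the end $t$ of the preamble,

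$$\Pi_{t_1,t}\le e^{-8Nd}\ \text{ on }[0,1],\qquad z=\sqrt3\,e^{O(\Lambda/N)} .$$

*Proof.* Put $h=21\Lambda/N$. In the preamble $\xi=2m/3$, so $\zeta_+\in[\frac13,1]$. For $\zeta\in[\frac13,1]$ and $d\le\frac12$ we have $|1-d/\zeta|\le1-d$. By (3.3) and Lemma 3.2, applied to $\{\lambda>\frac12:\ d>20\Lambda/N\}$, we have

$$\int_{(1/2,1]}d\ d\nu\le h \tag{3.4}$$

at all times of the preamble after its first $N$ steps.

A step with $m<0.7$ multiplies $|p_t(1)|$ by more than $8/7$. By Lemma 3.2, there is therefore a time $t_1$ among the next $N$ steps at which $m\ge0.7$. Since always $m\le(1+W)/2$, at time $t_1$ we have

$$m\ge\tfrac12,\qquad W\ge\tfrac13. \tag{3.5}$$

We claim that (3.5) persists in the preamble. Assume it, and put $a=m^{-1}\int\lambda^2d\nu$. By (3.4),

$$\int\lambda(\lambda-0.7)\,d\nu\ge0.3\,W-0.35^2(1-W)-O(h)>0,$$

so $a\ge0.7$. Jensen's inequality for the probability measure $\lambda\,d\nu/m$ gives

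$$m'=\frac{\int\lambda(\lambda-\xi)^2d\nu}{\int(\lambda-\xi)^2d\nu}\ge\frac{(a-\xi)^2}{a-\frac43\xi}=\frac34a+\frac{(a/2-\xi)^2}{a-\frac43\xi}>\frac12 .$$

Next, $|1-\lambda/\xi|\le1$ on $[0,\frac12]$, and $1/\xi-1\ge(2-W)/(1+W)$. Using (3.4) and $(2-W)^2\ge4(1-W)$, we get

$$z'^2\ge(1-O(h))\frac W{1-W}\Big(\frac{2-W}{1+W}\Big)^2\ge(1-O(h))\frac{4W}{(1+W)^2}>\frac12 .$$

Thus $W'\ge\frac13$, and the claim is proved.

From $t_1$ on, both $\zeta_-$ and $\zeta_+$ lie in $[\frac13,1]$. Hence $\Pi_{t_1,t}\le e^{-(t-t_1)d}$, which gives the first assertion. From time $t_1+N$ on, Lemma 3.2 also gives $\int d\ d\nu\le h$. Then $W$, $\int\lambda^2d\nu$ and $\int\lambda^3d\nu$ all equal $m+O(h)$, and so

$$m'=\frac{(3-2m)^2}{9-8m}+O(h)=\frac34+\frac{4(m-\frac34)^2}{9-8m}+O(h). \tag{3.6}$$

If $m\ge0.9$, then $(r'/r)^2\le\frac9{4m}-2\le\frac12$. By (3.2), a time with $m\le0.9$ must therefore occur within $N$ further steps. The interval $[0.5,0.9]$ is invariant under (3.6), and on it $|m'-\frac34|\le\frac13|m-\frac34|+O(h)$. At least $6N$ steps remain, so at the end $W=\frac34+O(h)$. □

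From now on $\Pi$ means $\Pi_{t_1,t}$ at the current time $t$.

If $\nu$ were supported on $\{0,1\}$, a step with relaxation $\sigma\ge1$ would send $z$ to

$$f_\sigma(z)=(\sigma-1)z+\sigma/z .$$

Accordingly, define the *nominal* values

$$Z_0=\sqrt3,\qquad Z_{k+1}=f_{\beta_k}(1/Z_k),\qquad s_k=\frac1{1+Z_k^2}.$$

A direct computation gives $s_k/s_{k+1}=\beta_k^2+(\beta_k-1)^2Z_k^{-2}$. Hence $s_k$ is nonincreasing, and

$$s_k=\frac{e^{-\vartheta_k}}4\prod_{i<k}\beta_i^{-2},\qquad 0\le\vartheta_k\le\frac43\sum_{i<k}(1-\beta_i^{-1})^2s_i . \tag{3.7}$$

The third lemma says that the true roots follow the nominal ones. Its error bound contains no factor counting the steps.

**Lemma 3.4.** Let $h_0\ge h_1\ge\dots\ge h_k\ge e^{-2\Lambda}$, and put

$$E_k=\frac\Lambda N+\frac{h_0}{s_0}+\sum_{i<k}h_i\Big(\frac1{s_{i+1}}-\frac1{s_i}\Big).$$

Suppose that $E_k\le c_0$, a sufficiently small absolute constant. Suppose also that at the start of each pair $i\le k$,

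$$\Pi\le e^{-20\Lambda}\quad\text{on }\Sigma\cap\{d>h_i\}. \tag{3.8}$$

Then the following hold.

(a) At the start of pair $k$, $\nu([0,\frac12])\ge s_k/2$. After its first step, $m\le2s_k$.

(b) On each half of $[0,1]$, pair $k$ multiplies $\Pi$ by at most $|1-d/\zeta|$, for a number $\zeta$ satisfying $|\log(\zeta/s_k)|\le CE_k+\log\beta_k\le\log2$.

*Proof.* Since $h_i$ is nonincreasing, $h_i/s_i\le E_i\le E_k$. The nominal value of $z$ is $Z_i$ at the start of pair $i$ and $1/Z_i$ in its middle. We show by induction over the steps, up to the middle of pair $k$, that $\log z$ differs from its nominal value by at most $CE_k\le1$. The induction uses only the bound $1$, so the constants do not grow.

Consider a step of pair $i$, and write $s=s_i$, $h=h_i$. By induction, $W\ge cs$ and $1-W\ge cs$. Let $u_-,v_-$ be the mean and variance of $d$ under $\nu$ conditioned on $[0,\frac12]$. Define $u_+,v_+$ likewise on $(\frac12,1]$, and put $\Delta=1-u_--u_+$. Then

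$$m=u_-+W\Delta,\qquad 1-m=u_++(1-W)\Delta. \tag{3.9}$$

At the start of the pair, Lemma 3.2 gives $\nu(d>h)\le e^{-32\Lambda}$. Hence $u_\pm\le2h$ there, and the variance of $\nu$ is at least $W(1-W)\Delta^2\ge cs$. The first step therefore increases $\nu(d>h)$ by a factor of at most $C/s$. Recall that $s\ge h\ge e^{-2\Lambda}$. Before either step, then, the conditional mass of $\{d>h\}$ in either half is at most $\eta:=e^{-27\Lambda}$. Consequently

$$u_\pm\le2h,\qquad \Delta\ge\tfrac12,\qquad \zeta_\pm\ge cs\ge8h .$$

The exact update is

$$z'^2=z^2\,\frac{(\zeta_+-u_+)^2+v_+}{(\zeta_--u_-)^2+v_-},\qquad\text{where}\quad
\frac{\zeta_+-u_+}{\zeta_--u_-}=\frac{(\sigma-W)\Delta+(\sigma-1)u_-}{W\Delta-(\sigma-1)u_-}$$

by (3.9). Since $z(\sigma-W)/W=f_\sigma(z)$, we obtain

$$|\log z'-\log f_\sigma(z)|\le C\Big((\sigma-1)\frac hs+\frac{v_-}{\zeta_-^2}+\frac{v_+}{\zeta_+^2}\Big). \tag{3.10}$$

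For $\sigma\ge1$, the map $\log z\mapsto\log f_\sigma(z)$ is $1$-Lipschitz. It therefore suffices to add the errors (3.10) to the initial error $O(\Lambda/N)$ from Lemma 3.3. The first terms in (3.10) sum to $O(E_k)$, because $(\beta_i-1)/s_i\le1/s_{i+1}-1/s_i$.

The variance terms are controlled by the decrease of the means. In either half, with $\mathbb E$ denoting the conditional average,

$$u-u'=\frac{\mathbb E[(d-u)^2(2\zeta-d-u)]}{\mathbb E(\zeta-d)^2}.$$

The numerator is at least $\zeta v-\eta$, and the denominator lies in $[\zeta^2/2,2\zeta^2]$. Thus $v/(2\zeta)\le u-u'+2\eta/\zeta^2$. With $M=u_-+u_+$, this gives

$$\frac{v_-}{\zeta_-^2}+\frac{v_+}{\zeta_+^2}\le C\,\frac{M-M'}s+e^{-20\Lambda}.$$

Let $M_i\le4h_i$ be the value of $M$ at the start of pair $i$. Summation by parts over the steps considered so far, ending in pair $k'\le k$, yields

$$\sum\frac{M-M'}s\le\frac{M_0}{s_0}+\sum_{i=1}^{k'}M_i\Big(\frac1{s_i}-\frac1{s_{i-1}}\Big)\le4E_k .$$

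Since $ne^{-20\Lambda}\le\Lambda/N$, the induction closes when $c_0$ is small.

It follows that $1-W=s_ke^{O(E_k)}$ at the start of pair $k$, and $W=s_ke^{O(E_k)}$ in its middle. By (3.9), the first step has $\zeta_+=s_ke^{O(E_k)}$, and the second has $m=\beta_k\zeta_-=s_ke^{O(E_k)}$. This proves (a). In each of the two steps, the other number $\zeta_\pm$ is at least $\frac12$, so its factor in (3.3) is at most $1$. This proves (b). □

**Theorem 3.5.** Assume (A1)–(A3), and let $\{x_t\}$ be generated by Algorithm 3.1. Let $n\ge2$, $0<\varepsilon<1$ and $\Lambda\ge\log\dfrac n{\varepsilon\,\omega(\varepsilon^2/(16n))}$. Then there is $t\le n$ such that

$$\|Ge_t\|\le L\max\Big\{\varepsilon\|e_0\|,\ \ C\,\frac\Lambda n\log\Big(2+\frac n\Lambda\Big)\|e_t\|\Big\}.$$

*Proof.* We may assume (3.2), since otherwise the first bound holds at some time. Since $r_t\le\|e_t\|$, we may also assume that $n/\Lambda$ exceeds a large absolute constant. Take the word $U(N)$ in the stage given by (3.1), and put

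$$J=\lceil K\Lambda\log(2+N/\Lambda)\rceil ,$$

where $K$ is a large absolute constant. For large $n/\Lambda$ we have $J\le N$ and $N\ge C_0\Lambda$.

Label the pairs by $j=N-k$. By (3.7), the nominal value at label $j$ is

$$s_{(j)}=\frac{j^2}{4N^2}\,e^{-\vartheta},\qquad0\le\vartheta\le\frac1{3N}.$$

Choose $h_{(j)}=40\Lambda j/N^2\ge e^{-2\Lambda}$. The corresponding error in Lemma 3.4 satisfies

$$E_{(j)}\le\frac{C\Lambda}N+\sum_{i>j}\frac{C\Lambda}{i^2}\le\frac{C\Lambda}j ,$$

which is at most $c_0$ for $j\ge J$.

We prove (3.8) for $j=N,N-1,\dots,J$ by induction. Suppose that it holds at all labels $i>j$, and fix $\lambda$. Let $\zeta_i$ be the number given by Lemma 3.4(b) at label $i$ for the half containing $\lambda$. Then $y_i=2N\sqrt{\zeta_i}$ satisfies $y_i=i+O(\Lambda)$. Put $y=2N\sqrt{d(\lambda)}$. By Lemmas 3.3 and 3.4(b), at the start of label $j$,

$$\log\Pi(\lambda)\le-\frac{2y^2}N+\sum_{i=j+1}^N\log\Big|1-\frac{y^2}{y_i^2}\Big| .$$

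Apply Lemma 2.2 with $D=C\Lambda$, where $C$ does not depend on $K$. If $d(\lambda)>h_{(j)}$ and $y\le j/2$, the right side is at most $-y^2/(8j)\le-20\Lambda$. If $y\ge j/2$, it is at most $-J/4+CD\log(N/D)\le-20\Lambda$, provided $K$ is large. This completes the induction.

By Lemma 3.4(a), $m_t\le J^2/N^2$ in the middle of the pair with label $J$. Lemma 2.1(a) then gives $r_t\le(J/N)\|e_t\|$, as required. □

We now turn to linear rates. When $\Sigma\subset[\kappa^{-2},1]$, let $\mathcal I$ be the set of integers $i\ge1$ such that $(2^{-i-1},2^{-i}]$ contains a value $d(\lambda)\ge\kappa^{-2}$ with $\lambda\in\Sigma$. Put $b=|\mathcal I|$. Thus $b$ counts the dyadic scales that the spectrum occupies, measured from $0$ and from $1$. Every $i\in\mathcal I$ satisfies $i\le2\log_2\kappa$. If $G$ is a matrix with $p$ distinct nonzero singular values, then $b\le p-1$.

**Theorem 3.6.** Assume (A1)–(A3), $\Sigma\subset[\kappa^{-2},1]$ and $\omega>0$. Let $0<\delta<1$. The sequence generated by Algorithm 3.1 satisfies $\|x_n-x^*\|\le\delta\|x_0-x^*\|$ whenever

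$$n\ \ge\ \min\big\{C\kappa\log2\kappa,\ (C\log2\kappa)^{4b+8}\big\}\cdot\log\frac{2\kappa}{\delta\omega}.$$

*Proof.* Put $\varepsilon=\delta/\kappa$ and $\Lambda=\log(n/(\varepsilon\omega))$. Since $\|e_t\|\le\kappa r_t$ and $\|e_t\|$ is nonincreasing, it suffices to find $t\le n$ with $r_t\le\varepsilon$. Suppose that there is none, so that (3.2) holds. For $\Gamma\ge1$, the inequality $\log n\le\log2\Gamma+n/(2\Gamma)$ shows that

$$n\ge2\Gamma\Big(\log2\Gamma+\log\frac\kappa{\delta\omega}\Big)\quad\Longrightarrow\quad n\ge\Gamma\Lambda. \tag{3.11}$$

The rest of the proof has four steps.

**Step 1.** The first bound. Take $\Gamma=C_1\kappa\log2\kappa$ with $C_1$ large. The first bound on $n$ and (3.11) give $n\ge\Gamma\Lambda$. Theorem 3.5 then yields a time with $r_t<\|e_t\|/\kappa$, which is impossible.

**Step 2.** Choice of a word for the second bound. Let $q=\lceil C_2\log2\kappa\rceil$ with $C_2$ large, and take $\Gamma=q^{4b+6}$. Since $\log2\Gamma\le q^2$, the second bound on $n$ and (3.11) give $n\ge q^{4b+6}\Lambda$. Define the integer $a$ by $2^a\le q<2^{a+1}$, and put

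$$P=\{i-a:\ i\in\mathcal I,\ i>a\}\subset\{1,\dots,q\}.$$

By (3.1), the first $n$ steps contain a word $V(N,q,P)$ with

$$N\ge q^{3b+4}\Lambda/320. \tag{3.12}$$

Suppose first that $P=\emptyset$. Then $d>1/(2q)$ on $\Sigma\cap[0,\frac12]$. Lemmas 3.2 and 3.3 give $\nu([0,\frac12])\le e^{-32\Lambda}$ after the preamble, contradicting $z=\sqrt3\,e^{O(\Lambda/N)}$. So let $P\neq\emptyset$.

**Step 3.** The parameters for Lemma 3.4. By (3.7), the nominal values at level $l$ lie in $[2^{-l-2},2^{-l-1}]$. For $l\le\max P$, let $l^+$ be the least element of $P$ with $l^+\ge l$. Assign the width $h=2^{-a-l^+}$ to all pairs of level $l$. These widths are nonincreasing and are at least $\kappa^{-2}\ge e^{-2\Lambda}$.

Pauses do not change $s_k$. The last pair of level $l$ contributes at most $2^{-a-l^+}2^{l+3}$ to $E_k$. Summing a geometric series for each element of $P$, we get

$$E_k\le\Lambda/N+36b/q\le c_0$$

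through level $\max P$. As long as (3.8) holds, Lemma 3.4(b) therefore applies at level $l$ with $\zeta\in[2^{-l-3},2^{-l}]$. In particular, no pair multiplies $\Pi$ by more than $e^q$.

**Step 4.** Each occupied scale is suppressed and stays suppressed. Let $\lambda\in\Sigma$ have $d(\lambda)\in(2^{-i-1},2^{-i}]$ with $i\in\mathcal I$.

If $i\le a$, put $\iota=0$. In this case the preamble gives $\log\Pi(\lambda)\le-4N/q$.

If $i>a$, let $i-a$ be the $\iota$-th smallest element of $P$. Up to level $i-a$ we have $d/\zeta\le2^{3-a}\le1$, so $\Pi(\lambda)$ does not increase. During the pause at that level, $d/\zeta\ge1/(2q)$. After that pause, therefore, $\log\Pi(\lambda)\le-\frac12Nq^{-3\iota-1}$.

In both cases at most $2q+2Nq^{-3\iota-3}$ pairs follow. Hence, at the start of any later pair through level $\max P$ whose predecessors satisfy (3.8),

$$\log\Pi(\lambda)\le-\tfrac12Nq^{-3\iota-1}+2q^2+2Nq^{-3\iota-2}\le2q^2-\tfrac14Nq^{-3b-1}\le-20\Lambda, \tag{3.13}$$

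by (3.12).

At level $l$, every point of $\Sigma\cap\{d>2^{-a-l^+}\}$ belongs either to a scale $i\le a$ or to a scale whose pause is complete. So (3.13) proves (3.8) by induction through level $\max P$.

At the start of the last pair of that level, all pauses are complete. Then (3.13) holds on all of $\Sigma\cap[0,\frac12]$, and Lemma 3.2 gives $\nu([0,\frac12])\le e^{-32\Lambda}$. But Lemma 3.4(a) gives $\nu([0,\frac12])\ge e^{-2\Lambda}/2$. This contradiction finishes the proof. □

For ill-posed problems we obtain the following rates.

**Corollary 3.7.** Assume (A1)–(A3). Suppose that $G$ is compact or, more generally, that $\omega(h)\ge h^\theta$ for some $\theta>0$ and all small $h$. If $x_0-x^*=(G^*G)^{\alpha/2}w$ for some $w\in H_1$ and $\alpha>0$, then Algorithm 3.1 satisfies

$$\|x_n-x^*\|=O\Big(\Big(\frac{\log^2n}n\Big)^{\alpha}\Big),$$

with a constant depending on the problem, on $x_0$ and on $\alpha$.

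*Proof.* Put $R^2=\int\lambda^{-\alpha}d\mu<\infty$. Hölder's inequality and Lemma 2.1(a) give

$$\|e_t\|^{1+\alpha}\le R\,r_t^\alpha .$$

Apply Theorem 3.5 with $\varepsilon=n^{-1-\alpha}$, for which we may take $\Lambda$ of order $\log n$. If $r_t\le\varepsilon$, then $\|e_t\|=O(n^{-\alpha})$. If $r_t=O(n^{-1}\log^2n)\|e_t\|$, then $\|e_t\|=O((n^{-1}\log^2n)^\alpha)$. Finally, $\|e_n\|\le\|e_t\|$. □

## 4 Examples and applications

### 4.1 The usual relaxation parameters

The next result covers every constant relaxation in $(0,2]$, including the values used in [10].

**Proposition 4.1.** Fix $\tau\in(0,\frac12)$. Let $\{\sigma_t\}$ be a prescribed sequence contained in $[\tau,1-\tau]$, or contained in $[1+\tau,2]$, or identically $1$. Let $G=\operatorname{diag}(\kappa^{-1},1)$, with $\kappa$ large in terms of $\tau$. Then there is a starting point with $\omega\ge c_\tau/\kappa$ for which (2.1) satisfies

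$$\|e_n\|\ge\tfrac12(1-C_\tau\kappa^{-2})^n\|e_0\|\qquad\text{for all }n .$$

*Proof.* Put $\ell=\kappa^{-2}$. Here

$$m=\frac{\ell+z^2}{1+z^2},\qquad z'=g_\sigma(z):=z\,\frac{|m-\sigma|}{|m-\sigma\ell|}.$$

We find an orbit along which $z$ is bounded below by a positive number depending only on $\tau$.

In the first case, let $z_+=2/\sqrt\tau$, and choose $z_->0$ with $\tau/z_--z_-\ge2z_+$. As $\ell\to0$, $g_\sigma$ tends to $|(\sigma-1)z+\sigma/z|$, uniformly in $\sigma$ and in $z\in Y=[z_-,z_+]$. This limit is at least $2z_+$ at $z_-$ and vanishes at $\sqrt{\sigma/(1-\sigma)}\in Y$. So $g_\sigma(Y)\supset Y$ for small $\ell$. The sets $\{z_0:\ z_0,\dots,z_n\in Y\}$ are then nonempty, compact and nested. Hence some orbit stays in $Y$.

In the second case, take $z_0=1$. If $z\ge\tau/2$ and $\ell$ is small, then $2\ell<m\le\min\{1,2z^2\}$. So $z'\ge\tau z/m\ge\tau/2$.

In the third case $g_1(z)=1/z$, and we take $z_0=1$.

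In every case $m_t\ge c_\tau$, so $\rho_t\le C_\tau$. Each step multiplies the first coordinate of $e_t$ by $1-\rho_t\ell$. The second coordinate of $e_0$ is $z_0/\kappa$ times the first in absolute value. Both assertions follow. □

On these examples the usual parameters need order $\kappa^2$ steps to reduce the error tenfold. Since $b=1$, Algorithm 3.1 needs $O(\log^{13}\kappa)$ steps for fixed $\tau$.

### 4.2 Steepest descent

Let $f$ be a quadratic on a Euclidean space, with positive definite Hessian $H$ and minimizer $x^*$. Multiply the exact line search step by $\sigma_t$:

$$x_{t+1}=x_t-\sigma_t\frac{\|\nabla f(x_t)\|^2}{\langle H\nabla f(x_t),\nabla f(x_t)\rangle}\nabla f(x_t).$$

Then $e_t=H^{1/2}(x_t-x^*)$ satisfies (2.1) with $G=H^{1/2}$, and $\|e_t\|^2=2(f(x_t)-f(x^*))$. With the sequence of Algorithm 3.1, Cauchy's method therefore remains a descent method and obeys Theorem 3.6 in the energy norm, with $\kappa=\sqrt{\operatorname{cond}H}$.

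### 4.3 Nonlinear problems

The sequence keeps the usual basic estimate when the problem is not affine. Let $S$ and $T$ be demicontractive with a common constant $k<1$, and put $\gamma=(1-k)/2$. Projections onto closed convex sets allow $\gamma=1$. Let $\Phi_t$ be the numerator in (1.1), and let $g_t$ be the search direction.

For every solution $x$ we have $\langle g_t,x_t-x\rangle\ge\gamma\Phi_t$, as in [10, (3.1)]. Also $\|g_t\|^2\le(1+\|A\|^2)\Phi_t$. Running (1.1) with the parameters $\gamma\sigma_t$ therefore gives

$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-\frac{3\gamma^2\,\Phi_t}{4(1+\|A\|^2)}.$$

Thus the iterates are Fejér monotone and $\sum_t\Phi_t<\infty$. We claim no acceleration in this generality.

## 5 Conclusions

On consistent affine split problems, the self-adaptive rule (1.1) can be accelerated by its relaxation parameters alone, with no momentum, spectral estimate or random choice. For matrices and compact residual operators, one fixed sequence in $[1,3/2]$ gives the optimal worst-case orders up to logarithms, with a logarithmic dependence on $\omega$. The same sequence makes the dependence on the condition number polylogarithmic in each fixed dimension.

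The results assume exact arithmetic. Long increasing sweeps can amplify rounding errors, and our constants are large, so the method is not proposed as a practical replacement for conjugate gradients. We leave open whether a numerically stable sequence with the same rates exists, and whether the factor $\log2\kappa$ in the first bound of Theorem 3.6 can be removed.

## References

[1] Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11 (1959), 1–16.

[2] Altschuler, J. M., Parrilo, P. A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 18 (2002), 441–453.

[4] Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. 16 (2009), 587–600.

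[5] De Asmundis, R., di Serafino, D., Riccio, F., Toraldo, G.: On spectral properties of steepest descent methods. IMA J. Numer. Anal. 33 (2013), 1416–1435.

[6] Engl, H. W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996).

[7] Gonzaga, C. C., Schneider, R. M.: On the steepest descent algorithm for quadratic functions. Comput. Optim. Appl. 63 (2016), 523–542.

[8] Kalousek, Z.: Steepest descent method with random step lengths. Found. Comput. Math. 17 (2017), 359–422.

[9] Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-step-little-step: efficient gradient methods for objectives with multiple scales. Proc. Conference on Learning Theory (2022).

[10] Kitkuan, D., Kumam, P., Berinde, V., Padcharoen, A.: Adaptive algorithm for solving the SCFPP of demicontractive operators without a priori knowledge of operator norms. An. Şt. Univ. Ovidius Constanţa 27(3) (2019), 153–175.

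[11] López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems 28 (2012), 085004.

[12] Nemirovsky, A. S.: Information-based complexity of linear operator equations. J. Complexity 8 (1992), 153–175.

[13] Polyak, B. T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. 9 (1969), 14–29.

[14] Raydan, M., Svaiter, B. F.: Relaxed steepest descent and Cauchy–Barzilai–Borwein method. Comput. Optim. Appl. 21 (2002), 155–167.

[15] van den Doel, K., Ascher, U.: The chaotic nature of faster gradient descent methods. J. Sci. Comput. 51 (2012), 560–581.

[16] Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Physics 32 (1953), 243–255.

[17] Zhigljavsky, A., Pronzato, L., Bukina, E.: An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. Optim. Lett. 7 (2013), 1047–1059.
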